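# Near-Optimal Class-Wise Hinge Loss Bounds for Online Learning From Incomplete and Imbalanced Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bound on total hinge loss says little about a rare class. We study how closely an online learner can follow a linear classifier on each class separately, when features appear and vanish arbitrarily. Suppose that some classifier has hinge loss at most $B_+$ on the minority class and at most $B_-$ on the majority class. A fixed-cost guarantee that holds the minority loss to $(1+\delta)B_+$ allows a majority loss of $(1+1/\delta)B_-$. We prove that, for large budgets, the optimal majority factor is $\ln(1/\delta)-C+o(1)$ as $\delta\to0$, where $0.69<C<0.85$. We determine this factor within $2\delta$ for every $\delta\le1/2$, and exactly for infinitely many $\delta$. In particular, the best factor common to both classes is exactly $3/2$. Our algorithm, Online Learning with Class Budgets (OLCB), has bounds that do not depend on the length of the stream, the number of features, or the imbalance ratio. We also give nearly matching upper and lower bounds on the class-wise errors of deterministic label predictors, which cannot attain the logarithmic trade-off.**

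***Index Terms*—Data streams, dynamic costs, hinge loss, imbalanced data, incomplete feature spaces, lower bounds, online learning.**

## I. Introduction

In medical screening and intrusion detection, a classifier must act on whichever measurements are available, and the class of interest is rare. A useful guarantee must therefore tolerate a changing feature space and control the loss on each class.

You et al. [1] formulated this problem and proposed the OLI²DS algorithm. Their Theorems 1 and 2 bound its cumulative hinge loss over $T$ rounds, summed over both classes. Their Theorem 3 bounds the errors on either class, but its right-hand side is at least $2T$.

We ask for the best class-wise form of these theorems. Assume that an unknown linear classifier has class losses at most $B_+$ and $B_-$. For which factors $(c_+,c_-)$ can a learner keep its own class losses below $c_+B_+$ and $c_-B_-$, up to lower-order terms? Earlier work gives three partial answers: 1) bounds for a fixed weighted sum of the two losses [5], [6] yield at best the pairs $(1+\delta,1+1/\delta)$; 2) matching a comparator on both classes is impossible in general [11]; and 3) algorithms for long-term constraints match one loss up to $O(\sqrt T)$ while exceeding the other budget by a factor $O(\log T)$ [13].

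Our algorithm rests on two ideas. It makes forecasts that certify how much loss every linear classifier must have suffered, at a whole range of cost ratios. It then sets its own cost ratio to a running quantile of the forecast odds. The contributions are as follows.

1) OLCB attains $(1+\delta,\,1+\Gamma(1/\delta))$ for a function $\Gamma$ defined in Section V (Theorem 1). The second factor is at most $\ln\frac1{2\delta}+2\sqrt{2\delta}$. At $\delta=0.01$ this is below $4.2$, compared with $101$ for fixed costs.
2) No learner improves this factor by more than $2\delta$, and for infinitely many $\delta$ no learner improves it at all (Theorem 2).
3) A linear-time variant is optimal up to an additive constant in the factor (Proposition 1).
4) For deterministic label predictors, the attainable pairs are exactly those with $1/c_++1/c_-\le1$ (Theorem 3).

These results concern new algorithms for the problem of [1]. They are not bounds for OLI²DS itself.

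## II. Related Work

### A. Online Learning From Incomplete Feature Spaces

Linear learners have been developed for trapezoidal streams [2] and for arbitrarily varying features [3]. OLI²DS [1] adds costs computed from the running class counts, and PRISM [4] extends this approach to scarce labels. We use the comparator of [1]: a fixed weight vector restricted to the features observed in each round. In comparison, our costs respond to the forecast losses, and our bounds treat the classes separately.

### B. Imbalance Learning

Cost-sensitive online methods [5], [6] bound a weighted hinge loss. Even after their regret terms are discarded, such a bound reads $H_+/B_++\delta H_-/B_-\le1+\delta$, where $H_\pm$ are the learner's class losses. This gives the pair $(1+\delta,1+1/\delta)$, and a best common factor of $2$. The Perceptron with uneven margins [7] also treats the classes asymmetrically. Littlestone and Long [8] and Balcan et al. [9] characterize optimal trade-offs between the two error types for general classes in the realizable setting. In comparison, we allow the comparator to have loss on both classes and compute the resulting trade-off.

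### C. Online Learning Under Constraints

Mannor et al. [10] showed that the best constrained action in hindsight cannot always be matched. Bernstein et al. [11] obtained the corresponding result for sensitivity and specificity, and studied a relaxed goal. Logarithmic factors in $T$ arise for adversarial bandits with knapsacks [12] and for long-term budgets [13]. These are the closest results to ours. In comparison, our bounds are free of $T$ and identify both the leading constant and the additive term.

Several tools are borrowed. The forecasts use defensive forecasting [14], and solving a constrained problem by post-processing forecasts is the approach of [15]. The resulting allocation problem is fractional load balancing on two unrelated machines [16], and our lower bound of $3/2$ uses the classical two-machine example [17]. Conceding loss only as the offline optimum grows resembles threat-based trading [18]. The exponential cost in our linear-time variant is standard in online packing [16], [19].

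## III. Problem Settings

### A. Definition Settings

Each feature is a coordinate of $\ell_2$, and unobserved features are set to zero. An incomplete stream is thus any finite sequence $(x_t,y_t)$ with finitely supported $x_t$ and $y_t\in\{-1,+1\}$. We normalize so that $\|x_t\|\le1$. We write $[v]^+=\max\{v,0\}$ and denote the unit vectors by $\mathbf e_j$.

**Definition 1 (Class losses).** After seeing $x_t$, the learner outputs $\hat y_t\in[-1,1]$ and suffers the hinge loss $\ell_t=1-y_t\hat y_t$. This range loses nothing, since clipping never increases the hinge loss. A comparator $u\in\ell_2$ suffers $\ell_t^*=[1-y_t\langle u,x_t\rangle]^+$. Put
$$H_y=\sum_{t:y_t=y}\ell_t,\qquad L_y(u)=\sum_{t:y_t=y}\ell_t^*.$$
A *$(U,B_+,B_-)$-stream* is one for which some $u$ has $\|u\|\le U$, $L_+(u)\le B_+$ and $L_-(u)\le B_-$.

**Definition 2 (Attainable factors).** A pair $(c_+,c_-)$ of positive numbers is *attainable* if, for every fixed $U$, there are learners with
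$$H_y\le(c_y+o(1))B_y\qquad(y=\pm1)$$
on all $(U,B_+,B_-)$-streams, uniformly as $\min\{B_+,B_-\}\to\infty$. The learners may know $U$, $B_+$ and $B_-$. For a randomized learner, $H_y$ is replaced by its expectation. Define
$$c^*(\delta)=\inf\{c:(1+\delta,c)\text{ is attainable}\}.$$

We will show that $(3/2,3/2)$ is attainable. By symmetry between the classes, it then suffices to study $0<\delta\le1/2$.

### B. Challenges

*Challenge I. The target must be specified.* On a stream with one constant feature, one comparator has no positive loss and another has no negative loss. If the labels are random, no learner can follow both. The budgets specify which compromise is wanted.

*Challenge II. The right cost depends on the future.* An ambiguous group of instances can be charged to either class. The comparator makes this choice in hindsight, whereas the learner must make it before knowing which budget later instances will use.

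## IV. OLCB Algorithm

The inputs are $B_+,B_->0$ and $\delta\in(0,1/2]$. Put
$$\tau_t=1/B_{y_t},\qquad \tau=1/\min\{B_+,B_-\},\qquad Y_t=(1+y_t)/2.$$

### A. Learning From Imbalanced Data Streams

In round $t$ the algorithm forms a forecast $p_t\in[0,1]$, with odds $r_t=p_t/(1-p_t)$. Once the label arrives, it records
$$a_t=2\tau_tp_t,\qquad b_t=2\tau_t(1-p_t).$$
Here $a_t$ estimates the share of the positive budget that predicting $-1$ would use. Likewise, $b_t$ estimates the share of the negative budget that predicting $+1$ would use. We add a virtual record $(a_0,b_0)=(\delta,1)$ with $r_0=\delta$. The dynamic cost is
$$\rho_t=\max\Big\{\rho\le1:\sum_{0\le s\le t:\ r_s\ge\rho}b_s\ge1\Big\}.\tag{1}$$
Thus $\delta=\rho_0\le\rho_1\le\dots\le1$. The prediction is
$$\hat y_t=1-2z_t,\qquad z_t=\zeta_t(p_t),\qquad \zeta_t(p)=\min\Big\{1,\rho_{t-1}\frac{1-p}{p}\Big\},\tag{2}$$
with $\zeta_t(0)=1$.

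### B. Learning From Incomplete Feature Spaces

Let $\kappa(v)=\min\{1,e^v/\delta,4e^{-v}\}$, so that $\int_{\mathbb R}\kappa=2+\ln(4/\delta)$. Define
$$\varphi(p)=\big(1,\ \sqrt\kappa\,\mathbf 1_{\{v\le\ln(p/(1-p))\}}\big)\in\mathbb R\oplus L^2(\mathbb R),$$
$$\Theta_t(p)=\big(\varphi(p)\otimes(1-2p,\,x_t),\ \zeta_t(p),\ 1-\zeta_t(p)\big).$$
The map $\Theta_t$ is continuous on $[0,1]$, and
$$\|\Theta_t(p)\|^2\le K:=7+2\ln(4/\delta).$$
The algorithm maintains
$$M_t=\sum_{s=1}^tq_s\Theta_s(p_s),\qquad q_s=\tau_s(Y_s-p_s).$$
Instances enter only through their inner products, which involve only the features that two instances share.

### C. Algorithm Design and Complexity Analysis

**Algorithm 1 (OLCB).** Set $M_0=0$ and $\rho_0=\delta$. For $t=1,2,\dots$:

1. Receive $x_t$ and let $g_t(p)=\langle M_{t-1},\Theta_t(p)\rangle$.
2. If $g_t(1)\ge0$, set $p_t=1$. Otherwise, if $g_t(0)\le0$, set $p_t=0$. Otherwise let $p_t$ be a root of $g_t$.
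3. Predict by (2).
4. Receive $y_t$, and update $M_t$ and $\rho_t$.

The kernel $\langle\varphi(p),\varphi(p')\rangle$ has a closed form. Round $t$ therefore needs $t-1$ inner products of instances, and $O(t)$ further operations per evaluation of $g_t$. We analyze exact roots. Stopping a bisection when $|g_t(p_t)|\le\tau/t^2$ adds at most $4\tau^2$ to the bound (9) below.

OLCB stores the stream. The following variant stores only a weight vector and a counter, and takes time linear in the number of observed features.

**Algorithm 2 (Linear-time variant).** Start with $w=0$, and predict $\langle w,x_t\rangle$ clipped to $[-1,1]$. Let $A$ be the negative-class loss before round $t$, divided by $B_-$. Set $\mu_t=1/B_+$ if $y_t=+1$, and $\mu_t=\min\{1,\delta e^A\}/B_-$ otherwise. If $\ell_t>0$, add $\tau^{-1/2}\mu_ty_tx_t$ to $w$.

## V. Theoretical Analysis

We first describe the trade-off curve. We then bound the cumulative hinge loss of each class, show that the bound is essentially optimal, and turn to classification errors. All proofs are in the Appendix.

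A *chain* is a real sequence $1=n_0\le n_1\le\dots\le n_k$ with $k\ge0$. Its size and value are
$$S=\sum_{i=1}^kn_i,\qquad V=\sum_{i=1}^k\Big(1-\frac{n_{i-1}}{n_i}\Big).$$
Let $\Gamma(s)$ be the supremum of the mean value over finite mixtures of chains with mean size at most $s$. For $\xi>0$, let $\Psi(\xi)=\sup(V-\xi S)$, taken over all chains.

**Lemma 1.**

1) $\Psi$ is nonincreasing and vanishes on $[1/4,\infty)$. Moreover, $0\le\Psi(\xi)\le2\sqrt{2\xi}-\ln(2\xi)-2$.
2) If $0<\xi\le\xi'$, then $1-\xi/\xi'-\xi'\le\Psi(\xi)-\Psi(\xi')\le\ln(\xi'/\xi)$.
3) If $s\ge1$, then $\Gamma(s)=\min_{1/4\le\nu\le1}\{\nu+\Psi(\nu/s)\}$.
4) $\Gamma(s)-\ln s$ is nonincreasing on $[1,\infty)$. Its limit is $-1-C$, where $\ln2\le C\le2-2\gamma$ and $\gamma$ is Euler's constant.
5) There are chains of arbitrarily large size with $V=\Gamma(S)$. The chain $(1,2)$ also has this property, so $\Gamma(2)=1/2$.

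Now run OLCB on any stream of length $T$. For a comparator $u$, put $\lambda_y=L_y(u)/B_y$. Also put
$$G(\rho)=\sum_{t=1}^T\min\{a_t,\rho b_t\}.$$
The next lemma shows that the forecasts certify the comparator's loss.

**Lemma 2.** For every $u$ and every $\rho\in[\delta,4]$,
$$\|M_T\|\le\sqrt{K\tau(\lambda_++\lambda_-)}+K\tau\|u\|,\tag{3}$$
$$G(\rho)\le\lambda_++\rho\lambda_-+\sqrt{(2+\rho^2)(1+\|u\|^2)}\,\|M_T\|.\tag{4}$$

The same function $G$ controls the learner's forecast losses.

**Lemma 3.** For every $\nu\in[1/4,1]$,
$$\sum_{t=1}^Ta_tz_t\le\delta+G(\rho_T)-\rho_T,\tag{5}$$
$$\sum_{t=1}^Tb_t(1-z_t)\le\Psi(\nu\delta)+\nu G(1/\nu)+2\tau\ln(1/\delta).\tag{6}$$

**Theorem 1 (Class-wise cumulative hinge loss).** For every stream, every $u$ and every $\nu\in[1/4,1]$, OLCB satisfies
$$\frac{H_+}{B_+}\le\lambda_++\delta+[\lambda_--1]^++\mathcal E,\qquad
\frac{H_-}{B_-}\le\lambda_-+\nu\lambda_++\Psi(\nu\delta)+\mathcal E,$$
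where $\mathcal E=4\eta\sqrt{\lambda_++\lambda_-}+5\eta^2$ and $\eta^2=K(1+\|u\|^2)/\min\{B_+,B_-\}$. In particular, if $L_+(u)\le B_+$ and $L_-(u)\le B_-$, then
$$H_+\le(1+\delta+6\eta+5\eta^2)B_+,\qquad H_-\le\big(1+\Gamma(1/\delta)+6\eta+5\eta^2\big)B_-.\tag{7}$$

The algorithm needs neither $\|u\|$ nor $T$. When $B_+\le B_-$, the minority bound in (7) does not depend on $B_-$. In the separable case, the choice $B_+=B_-=1$ and $\delta=1/2$ gives total loss $O(1+\|u\|^2)$. Finally, taking $\nu=1$ in Lemma 1 gives
$$1+\Gamma(1/\delta)\le\ln\frac1{2\delta}+2\sqrt{2\delta}.$$

**Theorem 2 (Optimality).** For $0<\delta\le1/2$,
$$1+\Gamma(1/\delta-1)\le c^*(\delta)\le1+\Gamma(1/\delta).\tag{8}$$
The two bounds differ by at most $2\delta$. The upper bound is exact at $\delta=1/2$, where $c^*(1/2)=3/2$, and along a sequence of values of $\delta$ tending to zero. Moreover,
$$c^*(\delta)=\ln(1/\delta)-C+o(1)\qquad(\delta\to0).$$

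The lower bound holds for every ratio $B_+/B_-$, and its streams have one observed feature per instance. They can be made arbitrarily imbalanced by appending negative instances on one further feature.

**Proposition 1.** Algorithm 2 attains $\big(1+\delta,\ 1+\delta+\ln(1/\delta)\big)$.

Finally, let $E_y$ be the number of misclassified instances of class $y$. Predicting $+1$ with probability $(1+\hat y_t)/2$ gives $\mathbb E E_y=H_y/2$. Theorems 1 and 2 therefore also describe the expected errors of randomized classifiers. Deterministic classifiers face a different trade-off.

**Theorem 3 (Class-wise errors).** Let $U\ge1$, let $m_+,m_-$ be positive integers, and put $\sigma=\sqrt{1/m_++1/m_-}$. Consider the requirement that $E_+<m_+$ and $E_-<m_-$ on every $(U,B_+,B_-)$-stream.

1) If $B_+/m_++B_-/m_-+(U+1)\sigma<2$, a deterministic linear-time learner meets it.
2) If $B_+/m_++B_-/m_-+(U-1)\sigma\ge2$, no deterministic learner meets it.

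For predictions in $\{-1,+1\}$ we have $H_y=2E_y$. Taking $m_y$ close to $c_yB_y/2$ and letting the budgets grow shows that deterministic label predictors attain exactly the pairs with $1/c_++1/c_-\le1$. With minority factor $1+\delta$, randomization thus lowers the optimal majority factor from $1+1/\delta$ to $\ln(1/\delta)-C+o(1)$.

## VI. Conclusion

Following a linear classifier within a factor $1+\delta$ on one class costs a factor $\ln(1/\delta)-C+o(1)$ on the other, however the feature space varies. Three questions remain: closing the gap in (8) for every $\delta$, finding a closed form for $C$, and reaching the curve of Theorem 1 in linear time. Our comparator is fixed, so the bounds do not address concept drift, and we have not evaluated the algorithms empirically.

## Appendix: Derivations and Proofs

### A. Proof of Lemma 1

Write $\xi_i=\xi n_i$. Then $\Psi(\xi)$ is the supremum of
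$$\sum_{i=1}^k\big(1-\xi_{i-1}/\xi_i-\xi_i\big)$$
over all sequences $\xi=\xi_0\le\dots\le\xi_k$.

*Part 1.* Monotonicity is immediate, and $k=0$ gives $\Psi\ge0$. Each term is at most $1-2\sqrt{\xi_{i-1}}$, which is nonpositive when $\xi\ge1/4$.

Let $\chi(\xi)=2\sqrt{2\xi}-\ln(2\xi)-2$, which is nonnegative because $\ln v\le v-1$. Put $w=\sqrt{\xi_{i-1}/\xi_i}\le1$. The AM–GM inequality and the bound $-2\ln w\ge2(1-w)+(1-w)^2$ give
$$\chi(\xi_{i-1})-\chi(\xi_i)=-2\ln w-2\sqrt{2\xi_i}(1-w)\ge-2\ln w-2(1-w)^2-\xi_i\ge1-w^2-\xi_i.$$
Summing over $i$ proves $\Psi\le\chi$.

*Part 2.* The left inequality follows by prepending $\xi$ to a sequence that starts at $\xi'$.

For the right inequality, take a sequence that starts at $\xi$, and let $j$ be the last index with $\xi_j\le\xi'$. Its first $j$ terms sum to at most $\ln(\xi_j/\xi)$, which suffices if $j=k$. If $j<k$, replacing $\xi_j$ by $\xi'$ in term $j+1$ lowers that term by
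$$(\xi'-\xi_j)/\xi_{j+1}\le1-\xi_j/\xi'\le\ln(\xi'/\xi_j).$$
The terms from $j+1$ onward then sum to at most $\Psi(\xi')$.

*Part 3.* Consider the chain $n_i=(k+1)(k+2)/(j(j+1))$, where $j=k+1-i$. It has
$$S=k(k+2),\qquad V=\sum_{j=1}^k\frac2{j+2}=\ln S+2\gamma-3+o(1).\tag{$*$}$$
So $\Gamma$ is unbounded. By definition it is concave and nondecreasing, and $\Gamma(s)\le\xi s+\Psi(\xi)$ for every $\xi>0$. At any $s>0$ it therefore has a supergradient $\xi>0$. Every chain satisfies $V\le\Gamma(S)\le\Gamma(s)+\xi(S-s)$, so
$$\Gamma(s)=\min_{\xi>0}\{\xi s+\Psi(\xi)\}.$$

It remains to restrict $\xi s$ to $[1/4,1]$. If $\xi>1/s$, Part 2 gives
$$\xi s+\Psi(\xi)\ge\xi s-\ln(\xi s)+\Psi(1/s)\ge1+\Psi(1/s).$$
Suppose instead that $\xi<\xi':=1/(4s)$. In the supremum defining $\Psi(\xi')$ we may assume $\xi'S\ge1/4$. Indeed, otherwise the last element of the scaled sequence is at most $1/4$, and appending $1/2$ adds a nonnegative term. For such chains,
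$$V-\xi S\ge V-\xi'S+(1-\xi/\xi')/4.$$
Hence $\xi s+\Psi(\xi)\ge1/4+\Psi(\xi')$.

*Part 4.* Parts 2 and 3 give $\Gamma(s')\le\Gamma(s)+\ln(s'/s)$ for $s'\ge s\ge1$. The limit of $\Gamma(s)-\ln s$ is at least $2\gamma-3$ by $(*)$. It is at most $-1-\ln2$ because $\Gamma(s)\le1+\chi(1/s)$.

*Part 5.* A chain with $k\ge1$ has $V\le\ln n_k\le\ln S$ and $k\le S$. For fixed $\xi$, only chains of bounded size and length matter, so $\Psi(\xi)$ is attained by compactness. A maximizing chain satisfies
$$V\le\Gamma(S)\le\xi S+\Psi(\xi)=V.$$
As $\xi\to0$, its value is at least $\Psi(\xi)\to\infty$, so its size tends to infinity. The chain $(1,2)$ attains $\Psi(1/4)=0$. ∎

### B. Proof of Lemma 2

The choice of $p_t$ ensures $q_tg_t(p_t)\le0$ for either label. Expanding $\|M_t\|^2$ and summing gives
$$\|M_T\|^2\le K\sum_tq_t^2\le K\tau\sum_t|q_t|.\tag{9}$$
Since $q_t=y_t|q_t|$, $|q_t|\le\tau_t$ and $1\le\ell_t^*+y_t\langle u,x_t\rangle$,
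$$\sum_t|q_t|\le\lambda_++\lambda_-+\Big\langle u,\sum_tq_tx_t\Big\rangle\le\lambda_++\lambda_-+\|u\|\,\|M_T\|.$$
The last step holds because $\sum_tq_tx_t$ is a component of $M_T$. Substituting in (9) and solving the quadratic inequality proves (3).

For (4), let $\omega(p)=\min\{1/(1-p),\rho/p\}$. As a function of $v=\ln(p/(1-p))$, it tends to $1$ at $-\infty$. Its derivative $\omega'$ equals $e^v$ for $v<\ln\rho$ and $-\rho e^{-v}$ for $v>\ln\rho$. Thus $\omega(p)=\langle h,\varphi(p)\rangle$ with $h=(1,\omega'/\sqrt\kappa)$. For $\rho\in[\delta,4]$ we have $\kappa(v)\ge e^{-|v-\ln\rho|}$, so
$$\|h\|^2\le1+\int_{-\infty}^{\ln\rho}\rho e^v\,dv+\int_{\ln\rho}^\infty\rho e^{-v}\,dv=2+\rho^2.$$
For $Y\in\{0,1\}$ we have $|Y-p|=2p(1-p)+(1-2p)(Y-p)$. This identity yields
$$\omega(p_t)|q_t|\big(1-y_t\langle u,x_t\rangle\big)=\min\{a_t,\rho b_t\}+q_t\,\omega(p_t)\big(1-2p_t-\langle u,x_t\rangle\big).$$
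The weight $\omega(p_t)|q_t|$ is at most $1/B_+$ on positive rounds and at most $\rho/B_-$ on negative rounds. The left-hand sides therefore sum to at most $\lambda_++\rho\lambda_-$. The last terms sum to $\langle M_T,(h\otimes(1,-u),0,0)\rangle$. The Cauchy–Schwarz inequality gives (4). ∎

### C. Proof of Lemma 3

Rounds with $p_t\in\{0,1\}$ contribute nothing to the sums in (5) and (6), and do not affect (1). We omit them.

Let $F_t(\rho)=\sum_{s=0}^t\min\{a_s,\rho b_s\}-\rho$. This function is concave, with left derivative $\sum_{s\le t:\,r_s\ge\rho}b_s-1$. So $\rho_t$ maximizes it on $[0,1]$, and
$$F_t(\rho_t)\ge F_t(\rho_{t-1})=F_{t-1}(\rho_{t-1})+a_tz_t.$$
Since $F_0(\rho_0)=0$, summing proves (5).

Next, let $\psi(r)=\Psi(\nu r)$. It is nonnegative and nonincreasing, and $\psi(1)=0$ because $\nu\ge1/4$. For all $\rho,r>0$,
$$[1-\rho/r]^+\le\min\{1,\nu r\}+[\psi(\rho)-\psi(r)]^+.\tag{10}$$
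This is trivial if $r\le\rho$ or $\nu r\ge1$. Otherwise it follows from Part 2 of Lemma 1. Define
$$J_t(\rho)=\sum_{s=0}^tb_s[\psi(\rho)-\psi(r_s)]^+-\psi(\rho).$$
By (1), whenever $\rho_t<1$, the records $s\le t$ with $r_s>\rho_t$ have total weight $\sum b_s<1$. This has two consequences.

- First, $J_t(\rho_t)\le0$. This also holds when $\rho_t=1$, since $\psi(1)=0$.
- Second, $J_{t-1}(\rho_t)\ge J_{t-1}(\rho_{t-1})$. To see this, suppose $\rho_t>\rho_{t-1}$ and put $\Delta=\psi(\rho_{t-1})-\psi(\rho_t)$. Moving from $\rho_{t-1}$ to $\rho_t$ raises the last term of $J_{t-1}$ by $\Delta$. It affects only the summands with $r_s>\rho_{t-1}$, and lowers each by at most $b_s\Delta$.

Therefore
$$J_t(\rho_t)\ge J_{t-1}(\rho_{t-1})+b_t[\psi(\rho_t)-\psi(r_t)]^+.$$
As $J_0(\rho_0)=-\psi(\delta)$ and $J_T(\rho_T)\le0$, the added terms sum to at most $\psi(\delta)$. By (10),
$$\sum_{t=1}^Tb_t[1-\rho_t/r_t]^+\le\nu G(1/\nu)+\Psi(\nu\delta).$$
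Finally, $1-z_t=[1-\rho_{t-1}/r_t]^+$, and $[1-\rho/r]^+$ is 1-Lipschitz in $\ln\rho$. Since $b_t\le2\tau$, replacing $\rho_t$ by $\rho_{t-1}$ costs at most $2\tau\sum_t\ln(\rho_t/\rho_{t-1})\le2\tau\ln(1/\delta)$. This proves (6). ∎

### D. Proof of Theorem 1

The loss is $2z_t$ on a positive round and $2(1-z_t)$ on a negative round. Hence
$$\frac{H_+}{B_+}=\sum_ta_tz_t+2\sum_tq_tz_t,\qquad
\frac{H_-}{B_-}=\sum_tb_t(1-z_t)-2\sum_tq_t(1-z_t).$$
The two sums involving $q_t$ are coordinates of $M_T$, so each is at most $\|M_T\|$ in absolute value.

For the positive class, apply (5) and then (4) at $\rho=\rho_T\in[\delta,1]$, noting that $\rho_T(\lambda_--1)\le[\lambda_--1]^+$. For the negative class, apply (6) and then (4) at $\rho=1/\nu\in[1,4]$. This gives the stated main terms. In both cases the remainder is at most
$$(2+\sqrt3)\sqrt{1+\|u\|^2}\,\|M_T\|+2\tau\ln(1/\delta).$$
By (3), $\sqrt{1+\|u\|^2}\,\|M_T\|\le\eta\sqrt{\lambda_++\lambda_-}+\eta^2$. Also $2\tau\ln(1/\delta)\le\eta^2$. So the remainder is at most $\mathcal E$. Choosing $\nu$ by Part 3 of Lemma 1 gives (7). ∎

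### E. Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, suppose that $(1+\delta,c)$ is attainable.

*Step 1: From learners to allocations.* Call a pair $(a,b)$ of positive numbers a *job*. A sequence of jobs is *feasible* if there are $z_j^*\in[0,1]$ with $\sum a_jz_j^*\le1$ and $\sum b_j(1-z_j^*)\le1$. Fix a finite family of finite feasible sequences. We claim that there are numbers $z_j\in[0,1]$, each depending only on the jobs up to and including job $j$, such that every sequence in the family satisfies
$$\sum_ja_jz_j\le1+\delta,\qquad\sum_jb_j(1-z_j)\le c.\tag{11}$$

Take any sequence of budgets with $\tau\to0$. Represent job $j$ by a block of
$$\big\lfloor(1-\tau^{1/3})(a_jB_++b_jB_-)/2\big\rfloor$$
copies of $\mathbf e_j$. Label each copy $+1$ independently with probability $a_jB_+/(a_jB_++b_jB_-)$, and $-1$ otherwise.

By Chebyshev's inequality, with probability $1-O(\tau^{1/3})$ every block $j$ has at most $a_jB_+/2$ positives and at most $b_jB_-/2$ negatives. On that event, $u=\sum_j(1-2z_j^*)\mathbf e_j$ meets both budgets. Its norm is bounded by a constant $U$ that depends only on the family.

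The loss $H_y$ is at most twice the number of instances of class $y$, so $H_y/B_y$ has bounded second moment. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to its mean. Thus $\mathbb EH_+/B_+\le1+\delta+o(1)$ and $\mathbb EH_-/B_-\le c+o(1)$.

Let $z_j$ be the expected average of $(1-\hat y_t)/2$ over block $j$. It does not depend on later jobs. Each label is independent of the prediction made for it, so
$$\mathbb EH_+/B_+=\sum_ja_jz_j+o(1),\qquad\mathbb EH_-/B_-=\sum_jb_j(1-z_j)+o(1).$$
Passing to a subsequence along which the finitely many $z_j$ converge proves (11).

*Step 2: The hard family.* Take a finite mixture of chains with mean size at most $1/\delta-1$ and mean value $\bar V$. Job $0$ is $(\delta,1)$, and we put $d_0=\delta$. For each chain, of weight $\theta>0$, and each of its indices $l\ge1$, create the job
$$(a,b)=(\theta\delta n_l,\ \theta),\qquad\text{with}\quad d=\theta\delta n_{l-1}.$$
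Number these jobs $1,\dots,N$ in nondecreasing order of $r=a/b$, preserving the order within each chain. Then
$$r_j\ge r_0=\delta,\qquad\sum_{j=0}^Na_j\le1,\qquad\sum_{j=0}^N(b_j-d_j/r_j)=\bar V.$$

Regard job $0$ as divided into one piece $(\theta\delta,\theta)$ per chain. For the prefix ending at job $j$, give $z^*=0$ to the latest job or piece of each chain, and $z^*=1$ to everything else. The negative load is $1$, and the positive load is $f_j=d_1+\dots+d_j<1$. For any $R>0$, the following sequences are therefore feasible:

- for each $j$, jobs $0,\dots,j$ followed by $(1-f_j,R)$, where the last job has $z^*=1$;
- jobs $0,\dots,N$ followed by $(R,1)$, where now the last job has $z^*=0$ and all others have $z^*=1$.

*Step 3: The forced loss.* Apply (11) to this family. In a sequence of the first kind, the last job has $z\ge1-c/R$. The positive constraint then gives
$$\sum_{i=0}^j(a_iz_i-d_i)\le c/R\qquad(0\le j\le N).$$
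The weights $1/r_i$ are positive, nonincreasing and at most $1/\delta$. Summation by parts gives $\sum_{i=0}^N(b_iz_i-d_i/r_i)\le c/(R\delta)$, that is,
$$\sum_{i=0}^Nb_i(1-z_i)\ge\bar V-c/(R\delta).$$
In the sequence of the second kind, the last job has $z\le(1+\delta)/R$. Hence
$$c\ge\bar V+1-c/(R\delta)-(1+\delta)/R.$$
Letting $R\to\infty$ and taking the supremum over mixtures proves (8).

*Step 4: Exact values and asymptotics.* For a single chain with $k\ge1$ and $S\le1/\delta$, omit job $0$. Now $d_1=\delta$ and $f_j=d_2+\dots+d_j$. Steps 2 and 3 hold with the sums starting at $1$, and they give $c\ge1+V$. Apply this with $\delta=1/S$ to the chains in Part 5 of Lemma 1. It shows that the upper bound is exact at $\delta=1/2$ and along a sequence tending to zero.

By Part 4 of Lemma 1, the gap in (8) is at most $-\ln(1-\delta)\le2\delta$. The same part gives the asymptotic formula. ∎

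### F. Proof of Proposition 1

Let $u$ meet both budgets, with $\|u\|\le U$, and put $\alpha=1+\sqrt\tau/2$. On an update round, $y_t\langle w,x_t\rangle\le1-\ell_t$ and $\mu_t\le\tau$. So $\|\alpha u-w\|^2$ decreases by at least
$$2\tau^{-1/2}\mu_t\big(\alpha(1-\ell_t^*)-1+\ell_t-\sqrt\tau/2\big)=2\tau^{-1/2}\mu_t(\ell_t-\alpha\ell_t^*).$$
Let $A=H_-/B_-$ and $\rho=\min\{1,\delta e^A\}$ be the final values. Summing gives
$$\sum_t\mu_t\ell_t\le\alpha(1+\rho)+\alpha^2\sqrt\tau\,U^2/2=1+\rho+o(1).$$
The positive rounds contribute $H_+/B_+$ to the left-hand side. The negative rounds contribute a left Riemann sum, with mesh at most $2\tau$, of
$$\int_0^A\min\{1,\delta e^v\}\,dv=\rho-\delta+[A-\ln(1/\delta)]^+.$$
The integrand is nondecreasing and lies in $[0,1]$, so the sum is within $2\tau$ of the integral. Therefore
$$H_+/B_++[H_-/B_--\ln(1/\delta)]^+\le1+\delta+o(1).\qquad∎$$

### G. Proof of Theorem 3

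*Part 1.* We adapt the standard Perceptron argument [20] to class-dependent steps and a bias. Start with $w=0$ and $\beta=0$, and predict the sign of $\langle w,x_t\rangle+\beta/U$. After an error, add $y_tx_t/m_{y_t}$ to $w$ and $y_t/m_{y_t}$ to $\beta$.

An error on class $y$ raises $\|w\|^2+\beta^2/U$ by at most $(1+1/U)/m_y^2$. With $Q=\max_yE_y/m_y$, it follows that
$$\|w\|^2+\beta^2/U\le(1+1/U)\,Q\sigma^2.$$
Also $\beta=E_+/m_+-E_-/m_-$, and a comparator that meets both budgets has $\langle u,w\rangle\ge\sum_y(E_y-B_y)/m_y$. By the Cauchy–Schwarz inequality,
$$2Q=\sum_y\frac{E_y}{m_y}+|\beta|\le\sum_y\frac{B_y}{m_y}+U\|w\|+|\beta|\le\sum_y\frac{B_y}{m_y}+(U+1)\sigma\sqrt Q.$$
If $Q\ge1$, dividing by $Q$ contradicts the hypothesis.

*Part 2.* Present $x_t=U^{-1/2}\mathbf e_0+(1-1/U)^{1/2}\mathbf e_t$, and choose the label opposite to the prediction. Stop when $E_+=m_+$ or $E_-=m_-$. Class $y$ then has at most $m_y$ instances.

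The two numbers $s_y=(B_y+(U-1)/\sigma)/m_y$ are nonnegative and sum to at least $2$. So some $\theta\in[-1,1]$ satisfies $1-y\theta\le s_y$ for both labels. Put
$$u=\theta\sqrt U\,\mathbf e_0+\frac{\sqrt{U(U-1)}}{\sigma}\sum_t\frac{y_t}{m_{y_t}}\mathbf e_t.$$
Then $\|u\|^2\le U+U(U-1)=U^2$. An instance of class $y$ has margin $y\theta+(U-1)/(\sigma m_y)\ge1-B_y/m_y$. Hence $L_y(u)\le B_y$ for both classes, and the learner fails on a $(U,B_+,B_-)$-stream. ∎

## References

[1] D. You, J. Xiao, Y. Wang, H. Yan, D. Wu, Z. Chen, L. Shen, and X. Wu, "Online learning from incomplete and imbalanced data streams," *IEEE Trans. Knowl. Data Eng.*, 2023, doi: 10.1109/TKDE.2023.3250472.

[2] Q. Zhang, P. Zhang, G. Long, W. Ding, C. Zhang, and X. Wu, "Online learning from trapezoidal data streams," *IEEE Trans. Knowl. Data Eng.*, vol. 28, no. 10, 2016.

[3] E. Beyazit, J. Alagurajah, and X. Wu, "Online learning from data streams with varying feature spaces," in *Proc. AAAI*, 2019.

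[4] J. Liu and T. Chen, "PRISM: Pseudo-label reliability and imbalance-sensitive modeling for stream classification," arXiv:2612.47849.

[5] J. Wang, P. Zhao, and S. C. H. Hoi, "Cost-sensitive online classification," *IEEE Trans. Knowl. Data Eng.*, vol. 26, no. 10, 2014.

[6] P. Zhao, Y. Zhang, M. Wu, S. C. H. Hoi, M. Tan, and J. Huang, "Adaptive cost-sensitive online classification," arXiv:1804.02246.

[7] Y. Li, H. Zaragoza, R. Herbrich, J. Shawe-Taylor, and J. Kandola, "The perceptron algorithm with uneven margins," in *Proc. ICML*, 2002.

[8] N. Littlestone and P. M. Long, "On-line learning with linear loss constraints," in *Proc. COLT*, 1993.

[9] M.-F. Balcan, A. Blum, K. Fragkia, Z. Li, and D. Sharma, "Verify to amplify: Improving reasoning via learned chain-of-thought verification," arXiv:2603.03538.

[10] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, "Online learning with sample path constraints," *J. Mach. Learn. Res.*, vol. 10, 2009.

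[11] A. Bernstein, S. Mannor, and N. Shimkin, "Online classification with specificity constraints," in *Proc. NIPS*, 2010.

[12] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins, "Adversarial bandits with knapsacks," in *Proc. FOCS*, 2019.

[13] D. Sarkar, S. Mukhopadhyay, and A. Sinha, "Online learning for approximately-convex functions with long-term adversarial constraints," arXiv preprint, 2025.

[14] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," in *Proc. AISTATS*, 2005.

[15] L. Hu, I. Livni-Navon, O. Reingold, and C. Yang, "Omnipredictors for constrained optimization," in *Proc. ICML*, 2023.

[16] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, vol. 44, no. 3, 1997.

[17] Y. Azar, J. Naor, and R. Rom, "The competitiveness of on-line assignments," *J. Algorithms*, vol. 18, no. 2, 1995.

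[18] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, 2001.

[19] Y. Zhou, D. Chakrabarty, and R. Lukose, "Budget constrained bidding in keyword auctions and online knapsack problems," in *Proc. WINE*, 2008.

[20] F. Orabona, "Online learning: A modern introduction using convex optimization," arXiv:1912.13213.
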